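\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Training Times for Generalized Dual Discriminator GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual discriminator generative adversarial networks (D2 GANs) and their generalizations were designed to prevent mode collapse. Their theory identifies the divergence being minimized, but does not say how long training takes to recover a missing mode. We determine this time, up to constants, for every smooth loss, in a model where the discriminators are optimal and the generator is trained by functional gradient layers, one of which is placed at its input. If the initial generator underweights the data by a factor of at most $M$, the worst-case training time for the $f$-divergence is of order $\int_2^M \frac{du}{\Phi(u)\log u}$, where $\Phi(u)=\int_1^u v^2f''(v)\,dv$. The constants do not depend on the dimension or on the data distribution. The time is $M/\log^2M$ for the non-saturating GAN, $\log\log M$ for the minimax GAN, and bounded independently of $M$ for D2 GANs and all D2 $\alpha$-GANs. For D2 GANs we also prove linear convergence of a discrete proximal scheme, for arbitrary measurable generators and inexact steps. Finally, we show that if gradient layers are placed only at the output, every loss needs time exponential in the squared distance between the modes.
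\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{gan} suffers from mode collapse when some region carries much of the data distribution $P_d$ and little of the generated distribution $P_g$~\cite{pacgan}. Changing the loss is one of the most common remedies for this and other failures of training~\cite{fgan,lsgan,welfert}. Dual discriminator GANs (D2 GANs)~\cite{d2} combine the forward and reverse Kullback-Leibler (KL) divergences. Chandana \emph{et al.}~\cite{source} extended the construction to $\alpha$-losses and to arbitrary pairs of losses, and showed that the resulting game minimizes the sum of an $f$-divergence and a reverse $f$-divergence. All these objectives have the same minimizer, so such identities cannot explain why one loss recovers modes faster than another. Whether the loss is responsible for mode collapse at all has been questioned~\cite{tutorial}.

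Convergence of GAN training has been proved near equilibrium~\cite{mescheder} and for special families such as mixtures of two univariate Gaussians~\cite{lmps}. Li and Farnia~\cite{lifarnia} classify divergences by the behavior of their optimizers in restricted models. For generators of unlimited capacity, training is usually modeled by a Wasserstein gradient flow. Huang and Zhang~\cite{huang} proved global convergence of this flow for the Jensen-Shannon divergence, without a rate. Known rates for related flows depend on a Poincar\'e or log-Sobolev constant of the data~\cite{chewi}, and these constants deteriorate exponentially when modes separate. Nitanda and Suzuki~\cite{nitanda} introduced gradient layers, which take a functional gradient step at any chosen depth of the generator, and proved convergence to stationarity under smoothness assumptions.

In this work, we study gradient layer training when one of the layers is placed at the input of the generator. The relevant functional inequalities are then those of the Gaussian latent variable, and the geometry of the data drops out. The remaining effect of the loss can be computed up to constants.

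The contributions of this paper are the following.
\begin{itemize}
\item For D2 GANs we show that $\chi^2(P_d\|P_g)\le 9/(8c_1t)$ at time $t$, whatever the dimension, the data and the initial collapse. The objective also decays exponentially at an explicit rate (Theorem~\ref{thm:d2}).
\item We prove linear convergence of a discrete proximal scheme for D2 GANs, assuming only that the initial objective is finite (Theorem~\ref{thm:prox}).
\item Our main result gives matching upper and lower bounds on the worst-case training time for every smooth loss, with one or two discriminators (Theorem~\ref{thm:main}). It yields a necessary and sufficient condition for a loss to remove arbitrarily severe mode collapse in bounded time. Every D2 $\alpha$-GAN satisfies the condition, and neither form of the vanilla GAN does.
\item We show that no loss gives a data-independent guarantee when only the output is trained (Proposition~\ref{prop:out}).
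\end{itemize}

The closest earlier results concern normalizing flows. Tabak and Vanden-Eijnden~\cite{tabak} ascend the likelihood by composing maps that carry the data to a Gaussian, and obtain an equation of porous medium type. Cheng \emph{et al.}~\cite{cheng} prove a linear rate in forward KL-divergence, for general data, for proximal steps of an invertible flow. For the reverse KL loss, our input flow is the heat-flow transport of~\cite{kimmilman}, known in diffusion models as the probability flow. Updating by composition to make performance independent of the target is the idea behind the relative gradient of~\cite{cardoso}. On the technical side, our upper bound is a nonlinear analogue of spectral profile bounds for Markov chains~\cite{gmt}. Entropy methods for weighted porous medium equations appear in~\cite{dggw}, and the covariance of a density ratio with its logarithm is used for Fisher-Rao flows in~\cite{carrillo}. To our knowledge, the order of the training time as a function of a general loss has not been determined before.

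Section~\ref{sec:prelim} describes the losses and the training model. Section~\ref{sec:d2} treats D2 GANs, and Section~\ref{sec:general} treats general losses. Section~\ref{sec:mog} describes the worst-case example, and Section~\ref{sec:disc} discusses the role of the input layer and the limits of the model. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
Let $\gamma$ denote the standard Gaussian measure on $\R^m$ and also its density. Expectations without a subscript are over $Z\sim\gamma$. A generator is a map $G:\R^m\to\R^n$, and $P_g$ is the law of $G(Z)$. We write
\[
\rho=\frac{dP_d}{dP_g},\qquad r=\rho\circ G .
\]
Thus $\E r=1$, $\mathbf D_f(P_d\|P_g)=\E f(r)$, and $\TV(P_d,P_g)=\frac12\E|r-1|$.

\subsection{Losses and Divergences}
For $c_1,c_2>0$, the generalized dual discriminator GAN of~\cite{source} has the value function
\begin{equation}\label{eq:value}
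\E_{P_d}\big[-c_1\ell_1(D_1)+\ell_2(D_2)-1\big]+\E_{P_g}\big[\ell_2(D_1)-1-c_2\ell_1(D_2)\big].
\end{equation}
By~\cite[Theorem 2]{source}, its supremum over the discriminators is $\mathbf D_f(P_d\|P_g)$ plus a constant, where
\[
f(u)=c_1f_{c_1}(u)+c_2\,u f_{c_2}(1/u),\qquad f_c(u)=\sup_{t>0}\big(-u\ell_1(t)+\ell_2(t)/c\big).
\]
Single discriminator GANs also lead to $f$-divergences~\cite{fgan,welfert}. We therefore call any $f\in C^\infty(0,\infty)$ with $f''>0$ a \emph{loss}, and define
\begin{equation}\label{eq:sphi}
s(u)=uf'(u)-f(u),\qquad \Phi(u)=\int_1^u v\,s'(v)\,dv=\int_1^u v^2f''(v)\,dv .
\end{equation}
With the optimal discriminators held fixed, the generator earns the reward $s(\rho(x))$, up to a constant, for producing the sample $x$. In GANs whose players have different objectives, such as the non-saturating GAN, the reward is still an increasing function $s$ of $\rho$. We include these by setting $f''(u)=s'(u)/u$.

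\subsection{Training by Gradient Layers}
Split the generator at some depth as $G=G^+\circ G^-$. A gradient layer~\cite{nitanda} inserts the map $y\mapsto y+\eta\nabla(s\circ\rho\circ G^+)(y)$ at the split. This is one gradient step, in $L^2$, on a residual block of unlimited capacity initialized at the identity. To first order it changes $G(z)$ by $\eta KK^{\top}\nabla(s\circ\rho)(G(z))$, where $K$ is the Jacobian of $G^+$ at $G^-(z)$. Inserting new layers at one or several depths in each step leads to the continuous-time model
\begin{equation}\label{eq:flow}
\partial_tG_t(z)=A_t(z)\,\nabla(s\circ\rho_t)(G_t(z)),
\end{equation}
where $A_t(z)$ is the sum of the matrices $KK^\top$. Let $P_t$ be the law of $G_t(Z)$, and let $J_t$ be the Jacobian of $G_t$. We distinguish three cases.
\begin{itemize}
\item The \emph{output flow} has $A_t=I$. It is the Wasserstein gradient flow.
\item The \emph{input flow} has $A_t=J_tJ_t^\top$. Each new layer acts on $Z$, before all older layers.
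\item A \emph{deep flow} has any symmetric $A_t\succeq J_tJ_t^\top$. This covers the input flow, and simultaneous training at any set of depths that includes the input.
\end{itemize}

To differentiate under expectations we use the following convention. A curve $(G_t)_{t\ge0}$ is \emph{regular} if $G_t(z)$ and $\rho_t(x)>0$ are $C^1$ jointly in time and space, and, on each bounded time interval, $\log\rho_t$ is uniformly bounded, $\sup_t|\partial_t\rho_t|$ is $P_d$-integrable, and
$\sup_t\big(|(\partial_t\rho_t)(G_t)|+|\nabla\rho_t(G_t)\cdot\partial_tG_t|\big)$ is $\gamma$-integrable. The sizes of these quantities do not enter our constants, and $G_t$ need not be invertible.

\subsection{Gaussian Inequalities}
For bounded, locally Lipschitz $w$, the Poincar\'e and log-Sobolev inequalities~\cite{bgl} state that
\begin{equation}\label{eq:gauss}
\Var(w)\le\E|\nabla w|^2,\qquad \E\Big[w^2\log\frac{w^2}{\E w^2}\Big]\le2\E|\nabla w|^2 .
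\end{equation}
By Talagrand's inequality~\cite{talagrand} and Brenier's theorem~\cite{brenier}, every probability measure $\mu$ with $\KL(\mu\|\gamma)<\infty$ is the law of $T(Z)$ for a Borel map $T$ satisfying
\begin{equation}\label{eq:tal}
\E|T(Z)-Z|^2\le2\KL(\mu\|\gamma).
\end{equation}

\section{Training Dual Discriminator GANs}\label{sec:d2}
We begin with two facts that hold for every loss. The first says that a deep flow decreases all divergences at once, at a speed measured in the latent space.

\begin{lemma}\label{lem:diss}
Along a regular deep flow, every convex $\psi\in C^2(0,\infty)$ satisfies
\begin{equation}\label{eq:diss}
\frac{d}{dt}\E\psi(r_t)\le-\E\big[\psi''(r_t)\,\Phi'(r_t)\,|\nabla r_t|^2\big].
\end{equation}
In particular, $r_0\le M$ implies $r_t\le M$ for all $t$.
\end{lemma}
\begin{proof}[Proof Sketch]
In the variational form of $\mathbf D_\psi$, the terms containing $\partial_t\rho_t$ cancel. The remaining term is bounded using $A_t\succeq J_tJ_t^\top$. See Appendix~\ref{app:diss}.
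\end{proof}

The second fact is that the input flow exists globally and reduces to a scalar equation. Call a smooth function $u$ on $\R^m$ \emph{tame} if it takes values in a compact subinterval of $(0,\infty)$ and $|\nabla^ku(z)|=O((1+|z|)^k)$ for $k=1,2,3$.

\begin{lemma}\label{lem:exist}
Let $G_0$ be a smooth diffeomorphism of $\R^m$ for which $r_0$ is tame. Then there is a regular input flow of diffeomorphisms starting at $G_0$. It satisfies $\inf r_0\le r_t\le\sup r_0$ and
\begin{equation}\label{eq:pde}
\partial_tr_t=(\Delta-z\cdot\nabla)\,\Phi(r_t),
\end{equation}
with $r$ smooth, $|\nabla r_t|=O(1+|z|)$ and $|\partial_tr_t|+|\nabla^2r_t|=O((1+|z|)^2)$, uniformly in $t$.
\end{lemma}
\begin{proof}[Proof Sketch]
We solve~\eqref{eq:pde} and compose $G_0$ with the inverse of the flow of $-\nabla s(r_t)$. See Appendix~\ref{app:exist}.
\end{proof}

Up to a constant, the D2 GAN objective is
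\[
F(G)=c_1\KL(P_d\|P_g)+c_2\KL(P_g\|P_d).
\]
Here $s(u)=c_1u+c_2\log u-c_2$ and $\Phi'(u)=c_1u+c_2$. Put $c_0=\min\{c_1,c_2\}$.

\begin{theorem}\label{thm:d2}
Let $\lambda=2c_2+8c_1/9$. Every regular deep flow for the D2 GAN loss satisfies, for $t>0$,
\begin{equation}\label{eq:chi}
\chi^2(P_d\|P_t)\le\frac{9\lambda}{8c_1(e^{\lambda t}-1)}\le\frac{9}{8c_1t},
\qquad F(G_t)\le e^{-4c_0t}F(G_0).
\end{equation}
If instead a regular curve satisfies $\partial_tG_t=J_tv_t$ with $\E|v_t-\nabla s(r_t)|^2\le\varepsilon^2$ for all $t$, then $F(G_t)\le e^{-2c_0t}F(G_0)+\varepsilon^2/(4c_0)$.
\end{theorem}
\begin{proof}[Proof Sketch]
The Poincar\'e inequality for $r_t^{3/2}$ gives a Riccati inequality for $\chi^2$, whose solutions are bounded independently of their initial value. The Poincar\'e inequality for $s(r_t)$ produces the covariance of the rewards of the two discriminators, which is a multiple of the symmetric KL-divergence. See Appendix~\ref{app:d2}.
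\end{proof}

\begin{remark}
By the Cauchy-Schwarz inequality, \eqref{eq:chi} gives $P_t(E)\ge P_d(E)^2/2$ for every event $E$ once $t\ge9/(8c_1)$. All modes are covered by that time, however numerous, distant or initially neglected they are.
\end{remark}

A discrete version needs no regularity. Each step fits one new input block $T$, with a penalty on its distance from the identity.

\begin{theorem}\label{thm:prox}
Let $P_d$ be a distribution on any measurable space, and let $\eta>0$ and $\delta\ge0$. Suppose that measurable generators $G_0,G_1,\dots$ satisfy $F(G_0)<\infty$ and
\begin{equation}\label{eq:prox}
F(G_{k+1})\le\inf_{T:\R^m\to\R^m}\Big(F(G_k\circ T)+\frac1{2\eta}\E|T(Z)-Z|^2\Big)+\delta ,
\end{equation}
where $T$ ranges over Borel maps. Then
\[
F(G_k)\le q^kF(G_0)+\frac{\delta}{1-q},\qquad q=1-\frac{c_0\eta}{1+c_2\eta}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
By~\eqref{eq:tal}, an input block can reweight the generated distribution at a cost bounded by a KL-divergence. We reweight by a suitable power of $\rho$. See Appendix~\ref{app:prox}.
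\end{proof}

\begin{remark}
The slack $\delta$ allows inexact minimization, and~\eqref{eq:prox} allows any further update that does not increase $F$. In the proof, the contraction of the forward KL term comes from $c_2$ and that of the reverse KL term comes from $c_1$. It matters that the penalty is measured at the input. Suppose that $P_d$ and $P_g$ have the same two-point support $\{0,R\}$, and that the penalty is $\E|G_{k+1}-G_k|^2/(2\eta)$. Moving mass $\epsilon$ then costs $\epsilon R^2/(2\eta)$ and, by convexity, gains at most $\epsilon|s(\rho(0))-s(\rho(R))|$. For large $R$, wrong weights are never corrected.
\end{remark}

\section{Training Generalized Dual Discriminator GANs}\label{sec:general}
We measure the severity of the initial collapse by a number $M$ with $\rho_0\le M$, so that $P_0(E)\ge P_d(E)/M$ for all events $E$. The \emph{training time} of a loss $f$ is
\[
\mathcal T_f(M)=\sup\ \inf\{t\ge0:\TV(P_d,P_t)\le1/4\},
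\]
where the supremum is over all dimensions $m,n$, all data distributions, and all regular deep flows with $\rho_0\le M$. Define
\begin{equation}\label{eq:H}
H_f(M)=\int_2^M\frac{du}{\Phi(u)\log u}.
\end{equation}

\begin{theorem}\label{thm:main}
For every loss $f$ there are constants $c,C>0$, depending only on $f$, such that for all $M\ge8$,
\begin{equation}\label{eq:main}
c\,H_f(M)\le\mathcal T_f(M)\le C\,H_f(M).
\end{equation}
Moreover, every regular deep flow with $\rho_0\le M$ satisfies
\begin{equation}\label{eq:exp}
\TV(P_d,P_t)\le3\exp\Big(-\frac{t}{C\,H_f(M)}\Big).
\end{equation}
The lower bound is attained by the input flow on a mixture of two univariate Gaussians. In particular, the training time is bounded uniformly in $M$ if and only if
\begin{equation}\label{eq:test}
\int_2^\infty\frac{du}{\Phi(u)\log u}<\infty .
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
For the upper bound we construct an auxiliary divergence adapted to $\Phi$. It is at most $CH_f(M)$ times the squared Hellinger distance, and by the log-Sobolev inequality it decreases at least as fast as a constant times that squared distance. For the lower bound we compare~\eqref{eq:pde} with a stationary profile carrying a constant flux of order $1/H_f(M)$. The missing mass cannot return faster than this flux. See Appendices~\ref{app:upper} and~\ref{app:lower}.
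\end{proof}

Table~\ref{tab} evaluates~\eqref{eq:H} for common losses. The vanilla and least squares rows use the optimal discriminator $D=u/(1+u)$, with the rewards $-\log(1-D)$, $\log D$ and $-(1-D)^2$. The $\alpha$-GAN rows use $D=u^\alpha/(1+u^\alpha)$ and the reward $\ell_\alpha(1-D)$, where $\ell_\alpha'(t)=-t^{-1/\alpha}$~\cite{welfert}. For D2 $\alpha$-GANs, take $\ell_i=\ell_{\alpha_i}$ in~\eqref{eq:value} with $0<\alpha_1<\alpha_2$, and put
\[
\kappa=\frac{\alpha_1\alpha_2}{\alpha_2-\alpha_1},\qquad p=\frac{\alpha_1(\alpha_2-1)}{\alpha_2-\alpha_1}.
\]
The optimal discriminators are $D_1=(c_1u)^\kappa$ and $D_2=(c_2/u)^\kappa$~\cite[Lemma 1]{source}. Differentiating the reward $-\ell_{\alpha_2}(D_1)+c_2\ell_{\alpha_1}(D_2)$ gives
\begin{equation}\label{eq:d2a}
\Phi'(u)=\kappa\big(c_1^{p}\,u^{p}+c_2^{p}\,u^{1-p}\big).
\end{equation}

\begin{table}[h]
\centering
\caption{Worst-case training time under an initial collapse of severity $M$}\label{tab}
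\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Loss & $\Phi'(u)$ & Order of $\mathcal T_f(M)$\\ \hline
Least squares GAN & $2u/(1+u)^3$ & $M/\log M$\\
Vanilla GAN, non-saturating & $1/(1+u)$ & $M/\log^2M$\\
$\alpha$-GAN, $1<\alpha<2$ & $\alpha u^\alpha(1+u^\alpha)^{1/\alpha-2}$ & $M^{\alpha-1}/\log M$\\
Vanilla GAN, minimax & $u/(1+u)$ & $\log\log M$\\
Reverse KL & $1$ & $\log\log M$\\
$\alpha$-GAN, $0<\alpha<1$ & $\alpha u^\alpha(1+u^\alpha)^{1/\alpha-2}$ & $1$\\
D2 GAN & $c_1u+c_2$ & $1$\\
D2 $\alpha$-GAN, any $\alpha_1<\alpha_2$ & \eqref{eq:d2a} & $1$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Equation~\eqref{eq:d2a} shows what the second discriminator contributes. The two exponents sum to one, so $\Phi$ grows at least like $u^{3/2}$ and~\eqref{eq:test} holds for every choice of parameters. The experiments in~\cite{source} use $\alpha_1=0.6$ and $\alpha_2=0.9$, so that $p=-1/5$. With these values the first discriminator alone has training time of order $M^{1/5}/\log M$, while the pair has bounded training time. A well-chosen single discriminator can also satisfy~\eqref{eq:test}, as the table shows.
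\end{remark}

\section{An Example: Mixture of Gaussians}\label{sec:mog}
The lower bound in Theorem~\ref{thm:main} uses a one-dimensional form of the usual benchmark for mode collapse. Let
\begin{equation}\label{eq:mog}
P_d=\tfrac13\mathcal N(0,1)+\tfrac23\mathcal N(R,1),\qquad
P_0=\big(1-\tfrac1M\big)\mathcal N(0,1)+\tfrac1M\mathcal N(R,1),
\end{equation}
and let $G_0$ be the increasing map that sends $\gamma$ to $P_0$. Take $R=2+\sqrt{2\log M}$.

Suppose that~\eqref{eq:test} fails and $M$ is large. Appendix~\ref{app:lower} shows that, at every time up to $cH_f(M)$, some half-line has data probability at least $5/12$ and generated probability less than $1/6$. For the non-saturating loss this collapse lasts for a time $e^{(1/2-o(1))R^2}$. For the minimax loss it lasts for a time of order $\log R$. From the same initial generator, the D2 GAN has $\TV(P_d,P_t)\le\frac12\sqrt{\chi^2(P_d\|P_t)}\le1/4$ by time $9/(2c_1)$, for every $R$.

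\section{Discussion}\label{sec:disc}
One may ask whether a good loss suffices without training at the input. It does not. The next proposition extends the familiar metastability of Langevin dynamics to all losses.

\begin{proposition}\label{prop:out}
Fix a loss $f$, and consider~\eqref{eq:mog} with $M=8$. For all sufficiently large $R$, there is a regular output flow starting at $G_0$ such that $\TV(P_d,P_t)>1/2$ for all $t\le e^{R^2/9}$.
\end{proposition}

The proof is in Appendix~\ref{app:out}. By Theorem~\ref{thm:main}, every regular deep flow from the same generator converges at a rate independent of $R$. Training at the input thus removes the dependence on the distance between modes, and condition~\eqref{eq:test} removes the dependence on how badly a mode was missed.

These results concern population losses and layers of unlimited capacity. Theorem~\ref{thm:main} measures time along a flow, and an explicit discretization may need small steps where $r_t$ varies sharply. Theorem~\ref{thm:prox} counts steps but does not bound the cost of each one. We have not proved convergence of parameter gradient descent on a fixed finite network. For a network $G(z)=N(Wz+b)$ one has $JJ^\top\preceq\|W\|^2(\partial_bG)(\partial_bG)^\top$, so the diagonal of its tangent kernel satisfies the deep flow condition up to the factor $\|W\|^2$. Controlling the off-diagonal part of that kernel remains open.

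\begin{thebibliography}{99}
\bibitem{gan} I. Goodfellow \emph{et al.}, ``Generative adversarial nets,'' in \emph{NeurIPS}, 2014.
\bibitem{pacgan} Z. Lin, A. Khetan, G. Fanti, and S. Oh, ``PacGAN: The power of two samples in generative adversarial networks,'' in \emph{NeurIPS}, 2018.
\bibitem{fgan} S. Nowozin, B. Cseke, and R. Tomioka, ``$f$-GAN: Training generative neural samplers using variational divergence minimization,'' in \emph{NeurIPS}, 2016.
\bibitem{lsgan} X. Mao \emph{et al.}, ``Least squares generative adversarial networks,'' in \emph{ICCV}, 2017.
\bibitem{welfert} M. Welfert, G. R. Kurri, K. Otstot, and L. Sankar, ``Addressing GAN training instabilities via tunable classification losses,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{d2} T. Nguyen, T. Le, H. Vu, and D. Phung, ``Dual discriminator generative adversarial nets,'' in \emph{NeurIPS}, 2017.
\bibitem{source} P. N. Chandana, T. Srivastava, G. R. Kurri, and V. Lalitha, ``Generalized dual discriminator GANs,'' arXiv:2507.17684, 2025.
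\bibitem{tutorial} I. Goodfellow, ``NIPS 2016 tutorial: Generative adversarial networks,'' arXiv:1701.00160.
\bibitem{mescheder} L. Mescheder, A. Geiger, and S. Nowozin, ``Which training methods for GANs do actually converge?'' in \emph{ICML}, 2018.
\bibitem{lmps} J. Li, A. Madry, J. Peebles, and L. Schmidt, ``On the limitations of first-order approximation in GAN dynamics,'' in \emph{ICML}, 2018.
\bibitem{lifarnia} C. T. Li and F. Farnia, ``Mode-seeking divergences: Theory and applications to GANs,'' in \emph{AISTATS}, 2023.
\bibitem{huang} Y.-J. Huang and Y. Zhang, ``GANs as gradient flows that converge,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{chewi} S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet, ``SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence,'' in \emph{NeurIPS}, 2020.
\bibitem{nitanda} A. Nitanda and T. Suzuki, ``Gradient layer: Enhancing the convergence of adversarial training for generative models,'' in \emph{AISTATS}, 2018.
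\bibitem{tabak} E. G. Tabak and E. Vanden-Eijnden, ``Density estimation by dual ascent of the log-likelihood,'' \emph{Commun. Math. Sci.}, vol. 8, pp. 217--233, 2010.
\bibitem{cheng} X. Cheng, J. Lu, Y. Tan, and Y. Xie, ``Convergence of flow-based generative models via proximal gradient descent in Wasserstein space,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{kimmilman} Y.-H. Kim and E. Milman, ``A generalization of Caffarelli's contraction theorem via (reverse) heat flow,'' \emph{Math. Ann.}, vol. 354, 2012.
\bibitem{cardoso} J.-F. Cardoso and B. Laheld, ``Equivariant adaptive source separation,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{gmt} S. Goel, R. Montenegro, and P. Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, vol. 11, 2006.
\bibitem{dggw} J. Dolbeault, I. Gentil, A. Guillin, and F.-Y. Wang, ``$L^q$-functional inequalities and weighted porous media equations,'' \emph{Potential Anal.}, vol. 28, 2008.
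\bibitem{carrillo} J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang, and D. Wei, ``Fisher-Rao gradient flow: Geodesic convexity and functional inequalities,'' arXiv:2407.15693, 2024.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{brenier} Y. Brenier, ``Polar factorization and monotone rearrangement of vector-valued functions,'' \emph{Comm. Pure Appl. Math.}, vol. 44, 1991.
\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}. AMS, 1968.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:diss}}\label{app:diss}
Let $\sigma(u)=u\psi'(u)-\psi(u)$, so that $\sigma'(u)=u\psi''(u)$. Since $P_d=\rho_tP_t$,
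\[
\E\psi(r_t)=\E_{P_d}\big[\psi'(\rho_t)\big]-\E\big[\sigma(\rho_t(G_t))\big].
\]
Regularity allows differentiation under both expectations. The two terms that contain $\partial_t\rho_t$ are $\E_{P_d}[\psi''(\rho_t)\partial_t\rho_t]$ and $-\E_{P_t}[\rho_t\psi''(\rho_t)\partial_t\rho_t]$, and they cancel. Hence every regular curve satisfies
\begin{equation}\label{eq:chain}
\frac d{dt}\E\psi(r_t)=-\E\big[r_t\psi''(r_t)\,\nabla\rho_t(G_t)\cdot\partial_tG_t\big].
\end{equation}
We have $\nabla r_t=J_t^\top\nabla\rho_t(G_t)$. For a deep flow it follows that
\[
\nabla\rho_t(G_t)\cdot\partial_tG_t=s'(r_t)\,\nabla\rho_t(G_t)^\top A_t\nabla\rho_t(G_t)\ge s'(r_t)|\nabla r_t|^2 .
\]
As $\Phi'(u)=us'(u)$, this proves~\eqref{eq:diss}. The last assertion follows by taking $\psi(u)=(u-M)_+^3$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
We solve a slightly more general equation, which is needed again in Appendix~\ref{app:out}. Let $V$ be smooth, with bounded derivatives of every order at least two. Let $\Theta$ be smooth on $(0,\infty)$ with $\Theta'>0$, and let $u_0$ be tame with values in $[a,b]\subset(0,\infty)$. We claim that
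\begin{equation}\label{eq:genpde}
\partial_tu=\Delta\Theta(u)-\beta\cdot\nabla\Theta(u),\qquad \beta=\nabla V,
\end{equation}
has a global smooth solution with initial value $u_0$ and values in $[a,b]$, such that
\begin{equation}\label{eq:growth}
|\nabla u|\le C(1+|z|),\qquad|\partial_tu|+|\nabla^2u|\le C(1+|z|)^2 .
\end{equation}

Modify $\Theta$ outside $[a,b]$ so that $\Theta'$ is smooth and positive on $\R$ and constant outside a compact set. The equation is then uniformly parabolic, with principal part in divergence form. We use two classical facts about such equations~\cite[Chapters IV and V]{lsu}.
\begin{enumerate}
\item If $\beta$ and $u_0$ are bounded together with all their derivatives, there is a global smooth solution, with values between $\inf u_0$ and $\sup u_0$.
\item Consider a solution with values in $[a,b]$ on $[0,\infty)\times B_2$, where $B_k$ is a ball of radius $k$. On $[0,\infty)\times B_1$, the functions $\nabla u$, $\nabla^2u$ and $\partial_tu$ are bounded in terms of $m$, $\Theta$, $a$, $b$ and the $C^3(B_2)$ norms of $\beta$ and $u_0$. Higher derivatives are bounded in terms of higher norms.
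\end{enumerate}
Cut off $\beta$ and $u_0-a$ outside balls of growing radius and apply the first fact. By the second, a subsequence of these solutions converges locally smoothly to a solution of~\eqref{eq:genpde}.

For~\eqref{eq:growth}, fix $z_0$ and put $l=(1+|z_0|)^{-1}$. The function $u(l^2t,z_0+ly)$ solves the same equation with drift $l\beta(z_0+ly)$. This drift and the rescaled initial value are bounded in $C^3(B_2)$ uniformly in $z_0$. The second fact now gives~\eqref{eq:growth}, and the claim is proved.

Take $V=|z|^2/2$, $\Theta=\Phi$ and $u_0=r_0$, and call the solution $r_t$. The field $-\nabla s(r_t)$ is smooth and grows at most linearly. It therefore generates diffeomorphisms $X_t$, with $|X_t(z)|=O(1+|z|)$ on bounded time intervals. Equation~\eqref{eq:pde} is the continuity equation
\[
\partial_t(r_t\gamma)=\dv\big(r_t\gamma\,\nabla s(r_t)\big),
\]
so Liouville's formula shows that $X_t$ sends $r_0\gamma$ to $r_t\gamma$.

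Set $G_t=G_0\circ X_t^{-1}$. This map sends $r_t\gamma$ to $P_d$, and hence $\rho_t\circ G_t=r_t$. Differentiating $G_t\circ X_t=G_0$ gives
\[
\partial_tG_t=J_t\nabla s(r_t)=J_tJ_t^\top\nabla(s\circ\rho_t)(G_t),
\]
which is the input flow. Finally, $\nabla\rho_t(G_t)\cdot\partial_tG_t=\nabla r_t\cdot\nabla s(r_t)$ and
\[
\partial_t\rho_t=\big(\partial_tr_t-\nabla r_t\cdot\nabla s(r_t)\big)\circ X_t\circ G_0^{-1}.
\]
Since $G_0^{-1}$ sends $P_d$ to $r_0\gamma\le b\gamma$, regularity follows from~\eqref{eq:growth}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:d2}}\label{app:d2}
Write $r=r_t$ and $\chi=\E r^2-1=\chi^2(P_d\|P_t)$. Lemma~\ref{lem:diss} with $\psi(u)=u^2$, followed by~\eqref{eq:gauss}, gives
\[
\chi'\le-2c_2\E|\nabla r|^2-\frac{8c_1}9\E|\nabla r^{3/2}|^2\le-2c_2\chi-\frac{8c_1}9\Var(r^{3/2}).
\]
As $\E r=1$, the Cauchy-Schwarz inequality gives $\E r^3\ge(\E r^2)^2$ and $(\E r^{3/2})^2\le\E r^2$. Thus $\Var(r^{3/2})\ge\chi(1+\chi)$, and
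\[
(1/\chi)'\ge\lambda/\chi+8c_1/9
\]
as long as $\chi>0$. Integrating and discarding $1/\chi(0)$ proves the first bound in~\eqref{eq:chi}. If $\chi$ reaches zero, it stays there.

Next, $\Cov(r,\log r)=\KL(P_d\|P_t)+\KL(P_t\|P_d)$. The inequality $\Var(X+Y)\ge4\Cov(X,Y)$ therefore yields
\begin{equation}\label{eq:pl}
\E|\nabla s(r)|^2\ge\Var(c_1r+c_2\log r)\ge4c_1c_2\Cov(r,\log r)\ge4c_0F(G_t).
\end{equation}
Since $f''\Phi'=(s')^2$, Lemma~\ref{lem:diss} with $\psi=f$ gives $\frac d{dt}F\le-4c_0F$. For the inexact curve, \eqref{eq:chain} and~\eqref{eq:pl} give
\[
\frac{dF}{dt}=-\E[\nabla s(r)\cdot v_t]\le-\tfrac12\E|\nabla s(r)|^2+\tfrac12\varepsilon^2\le-2c_0F+\tfrac12\varepsilon^2 .
\]
Gr\"onwall's inequality completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:prox}}\label{app:prox}
Fix $G$ with $F(G)<\infty$, and put $K_1=\KL(P_d\|P_g)$ and $K_2=\KL(P_g\|P_d)$. Let
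\[
\theta=\frac{c_2\eta}{1+c_2\eta},\qquad\Lambda=-\log\E r^\theta,\qquad\mu=e^{\Lambda}r^\theta\gamma .
\]
Jensen's inequality gives $0\le\Lambda\le\theta K_2$. The number $L=\E_\mu\log r$ is finite, because $u^\theta|\log u|\le C(1+u)$. The image of $\mu$ under $G$ is $\widetilde P=e^\Lambda\rho^\theta P_g$, and direct computation gives
\[
\KL(P_d\|\widetilde P)=(1-\theta)K_1-\Lambda,\quad
\KL(\widetilde P\|P_d)=\Lambda-(1-\theta)L,\quad
\KL(\mu\|\gamma)=\Lambda+\theta L .
\]
Choose $T$ as in~\eqref{eq:tal}, so that $G(T(Z))$ has law $\widetilde P$. Since $\theta/\eta=c_2(1-\theta)$, the terms in $L$ cancel, and
\begin{align*}
F(G\circ T)+\frac1{2\eta}\E|T(Z)-Z|^2&\le c_1(1-\theta)K_1+\big(c_2+\eta^{-1}-c_1\big)\Lambda\\
&\le c_1(1-\theta)K_1+(c_2-c_1\theta)_+K_2 .
\end{align*}
The last step uses $(c_2+\eta^{-1})\theta=c_2$. Both $1-\theta$ and $(1-c_1\theta/c_2)_+$ are at most $q$. Hence $F(G_{k+1})\le qF(G_k)+\delta$, and the theorem follows by induction. \hfill$\square$

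\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}
Write $H=H_f(M)$. Constants $C,C_1$ depend only on $f$, and we use $H\ge H_f(8)>0$ to absorb additive constants. Let $h(t)=\E(\sqrt{r_t}-1)^2\le2$. By Lemma~\ref{lem:diss}, $h$ is nonincreasing and $r_t\le M$.

\emph{Step 1: An integrated dissipation bound.}
Let $w$ be continuous and piecewise $C^1$ on $(0,\infty)$, with finitely many corners, at which we set $w'=0$. Define
\[
\Psi_w(u)=\int_1^u(u-v)\frac{w'(v)^2}{\Phi'(v)}\,dv\ge0 .
\]
The function $(w')^2/\Phi'$ is nonnegative and lower semicontinuous, so it is an increasing limit of nonnegative continuous functions $k_i$. Apply~\eqref{eq:diss} with $\psi''=k_i$ and $\psi(1)=\psi'(1)=0$, noting that $0\le\psi\le\Psi_w$. Integration in time and monotone convergence give
\begin{equation}\label{eq:int}
\int_{t_0}^\infty\E|\nabla w(r_t)|^2\,dt\le\E\Psi_w(r_{t_0}).
\end{equation}

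\emph{Step 2: Two test functions.}
Let $w_1(u)=\min\{\max\{u,1/2\},4\}$. Then $\Psi_{w_1}''$ is bounded and supported in $[1/2,4]$. Hence $\Psi_{w_1}(u)\le C\min\{(u-1)^2,|u-1|\}$, and so
\begin{equation}\label{eq:psi1}
\Psi_{w_1}(u)\le C(\sqrt u-1)^2 .
\end{equation}

The second function handles large values of $r$. Put $\Phi_2=\Phi-\Phi(2)$, $y_0=\Phi_2(4)>0$ and $b(u)=u/\log u$. Define a continuous nondecreasing function $B$ on $[y_0,\infty)$ by
\[
B(\Phi_2(u))=b(u)\quad(4\le u\le M),\qquad B(y)=b(M)\quad(y\ge\Phi_2(M)).
\]
Set $w_2(u)=0$ if $\Phi_2(u)\le y_0/2$, and otherwise
\[
w_2(u)=\frac1{\log2}\int_{y_0/2}^{\Phi_2(u)}\frac{\sqrt{B(2y)}}{y}\,dy .
\]
Restricting the integral to $[\Phi_2(u)/2,\Phi_2(u)]$ gives the second of the two properties
\begin{equation}\label{eq:w2}
w_2=0\ \text{ on }(0,2],\qquad w_2(u)^2\ge\frac u{\log u}\ \text{ on }[4,M].
\end{equation}
A change of variables and an integration by parts show that
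\[
\int_0^M\frac{(w_2')^2}{\Phi'}\,du\le\frac2{\log^22}\int_{y_0}^\infty\frac{B(y)}{y^2}\,dy
=\frac2{\log^22}\Big(\frac{b(4)}{y_0}+\int_4^M\frac{b'(u)}{\Phi_2(u)}\,du\Big)\le CH .
\]
Here we used $b'(u)\le1/\log u$, and $\Phi_2\ge(1-\Phi(2)/\Phi(4))\Phi$ on $[4,\infty)$. Since $(u-2)_+\le2(\sqrt u-1)^2$, we obtain
\begin{equation}\label{eq:psi2}
\Psi_{w_2}(u)\le CH\,(u-2)_+\le2CH(\sqrt u-1)^2\qquad(0<u\le M).
\end{equation}

\emph{Step 3: The dissipation controls $h$.}
Fix $t$, and write $r=r_t$, $I_i=\E|\nabla w_i(r)|^2$ and $\tau=\E[r\mathbf 1\{r>4\}]\le1$.

We first show that $\tau\le6I_2$. We may assume that $I_2\le1/2$ and $\tau>0$. Let $W=w_2(r)$ and $e_0=\E W^2>0$. By Markov's inequality and~\eqref{eq:w2}, $W=0$ with probability at least $1/2$. Thus $(\E W)^2\le e_0/2$, and
\[
e_0\le2\Var(W)\le2I_2\le1 .
\]
On $\{r>4\}$ we have $W^2\ge r/\log r\ge\sqrt r$, so $W^2\log(W^2/e_0)\ge r/2$. Elsewhere $W^2\log(W^2/e_0)\ge-e_0/e$. The log-Sobolev inequality gives $\tau/2-e_0/e\le2I_2$, and therefore $\tau\le6I_2$.

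Next let $a=\E w_1(r)$ and $v=\Var(w_1(r))\le I_1$. We show that $h\le21v+8\tau$. This is clear if $\tau\ge1/4$, so assume that $\tau<1/4$. Since $\E r=1$,
\[
a-1=\E(\tfrac12-r)_+-\E(r-4)_+,\qquad\text{so}\qquad-\tau\le a-1\le\tfrac12\gamma(r<\tfrac12).
\]
In particular $a\ge3/4$, and Chebyshev's inequality gives $\gamma(r<1/2)\le16v$. Also $|a-1|\le1/2$, so $(a-1)^2\le\tau/2+4v$. Splitting according to whether $r<1/2$, $r>4$ or neither, we get
\[
h\le\gamma(r<\tfrac12)+\tau+v+(a-1)^2\le21v+\tfrac32\tau .
\]
In all cases, therefore,
\begin{equation}\label{eq:coerc}
h(t)\le21I_1+48I_2 .
\end{equation}

\emph{Step 4: Conclusion.}
Combining~\eqref{eq:int}, \eqref{eq:psi1}, \eqref{eq:psi2} and~\eqref{eq:coerc} with the monotonicity of $h$ gives
\[
t\,h(t_0+t)\le\int_{t_0}^\infty h(t')\,dt'\le C_1H\,h(t_0).
\]
So $h$ falls by a factor of at least four in every interval of length $4C_1H$. By the Cauchy-Schwarz inequality,
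\[
\TV(P_d,P_t)\le\sqrt{h(t)}\le2\sqrt2\cdot2^{-t/(4C_1H)} .
\]
This proves~\eqref{eq:exp} and, after enlarging $C$, the upper bound in~\eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}
Let $m=n=1$, and write $Q(z)=\int_z^\infty\gamma(y)\,dy$. We use $1/8<Q(1)<1/6$.

\emph{Step 1: The initial generator.}
Consider~\eqref{eq:mog} with any $R>0$ and $M\ge8$, and let $p_0$ be the density of $P_0$. The ratio $\rho_0$ is a quotient of affine functions of $e^{Rx}$ with positive coefficients. Hence it has bounded derivatives, and $1/3\le\rho_0\le2M/3$. Stochastic ordering gives $z\le G_0(z)\le z+R$. By the asymptotics of Mills' ratio,
\[
G_0'(z)=\frac{\gamma(z)}{Q(z)}\cdot\frac{P_0([G_0(z),\infty))}{p_0(G_0(z))}\longrightarrow1\qquad(z\to\infty),
\]
and the same limit holds at $-\infty$. So $G_0'$ is bounded. The identity
\[
G_0''=-G_0'\,\big(z+(\log p_0)'(G_0)\,G_0'\big)
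\]
then gives $G_0''=O(1+|z|)$ and $G_0'''=O((1+|z|)^2)$. Thus $r_0$ is tame, and Lemma~\ref{lem:exist} provides an input flow with $1/3\le r_t\le2M/3$.

Now take $R=2+\sqrt{2\log M}$, and define $z_*>1$ by $Q(z_*)=1/M$. The bound $Q(1+x)\le Q(1)e^{-x^2/2}$ for $x\ge0$ gives $Q(R-1)\le Q(1)/M$. Hence $P_0([R-1,\infty))\le1/M$, that is, $G_0(z_*)\le R-1$. It follows that
\begin{equation}\label{eq:mass}
\int_{z_*}^\infty r_0\,d\gamma\ge P_d([R-1,\infty))\ge\tfrac23(1-Q(1))\ge\tfrac12 .
\end{equation}

\emph{Step 2: A profile of constant flux.}
Let $\widetilde\Phi=\Phi-\Phi(1/4)$ and
\[
\widetilde H=\int_2^M\frac{du}{\widetilde\Phi(u)\log u},\qquad j=\frac{26}{\widetilde H},\qquad j_f=\frac{\widetilde\Phi(2)}{\int_1^2dy/\gamma(y)} .
\]
On $[2,\infty)$ the ratio $\widetilde\Phi/\Phi$ is at most its value at $2$, so $\widetilde H\ge cH_f(M)$.

Suppose first that $j>j_f$. Then $H_f(M)$ is bounded by a constant depending only on $f$, and it suffices to know that $\mathcal T_f(M)\ge\mathcal T_f(8)>0$. This holds because the example with $M=8$ starts at total variation distance at least $3/8$ by~\eqref{eq:mass}, and that distance is continuous in time.

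From now on assume that $j\le j_f$. Define an increasing function $\bar r:[1,z_1]\to[1/4,M]$, with $\bar r(z_1)=M$, by
\begin{equation}\label{eq:profile}
\widetilde\Phi(\bar r(z))=j\int_1^z\frac{dy}{\gamma(y)} .
\end{equation}
Then $\bar r(1)=1/4$ and $\gamma\,\Phi'(\bar r)\,\bar r'=j$. For $u\in[2,M]$ put $z(u)=\bar r^{-1}(u)$ and $\epsilon(u)=Q(z(u))$. The assumption $j\le j_f$ ensures that $z(u)\ge2$.

For $z\ge2$, restrict the integral in~\eqref{eq:profile} to $[z-1/z,z]$. The standard bounds $z\gamma(z)\le(1+z^2)Q(z)$ and $Q(z)\le\frac12e^{-z^2/2}$ give
\[
\int_1^z\frac{dy}{\gamma(y)}\ge\frac1{ez\gamma(z)}\ge\frac1{2e\,Q(z)\log(1/Q(z))}.
\]
Using $\log x\le x$ with $x=1/(\epsilon(u)u^2)$, we deduce that
\[
\frac j{\widetilde\Phi(u)}\le2e\,\epsilon(u)\log\frac1{\epsilon(u)}\le2e\big(2\epsilon(u)\log u+u^{-2}\big).
\]
Divide by $\log u$ and integrate over $[2,M]$. This gives $26\le11\int_2^M\epsilon(u)\,du+4$, so the integral is at least $2$. For any $z\in[1,z_1]$ we have
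\[
\epsilon(u)\le\gamma(\{y\in[1,z]:\bar r(y)\ge u\})+Q(z).
\]
Integrating this over $u\in[2,M]$ yields
\begin{equation}\label{eq:store}
\int_1^z\bar r\,d\gamma\ge2-MQ(z)\ge1\qquad\text{whenever }z_*\le z\le z_1 .
\end{equation}

\emph{Step 3: Comparison.}
For $1\le z\le z_1$ let
\[
N(t,z)=\int_z^\infty r_t\,d\gamma+\int_1^z\bar r\,d\gamma .
\]
We have $N(0,z)\ge1/2$, by~\eqref{eq:mass} when $z\le z_*$ and by~\eqref{eq:store} otherwise. Equation~\eqref{eq:pde} and the growth bounds in Lemma~\ref{lem:exist} give
\[
\partial_zN=(\bar r-r_t)\gamma,\qquad\partial_tN=-\gamma\,\Phi'(r_t)\,\partial_zr_t .
\]
Fix $j'>j$ and $t_1>0$, and consider a minimum point of $N+j't$ on $[0,t_1]\times[1,z_1]$. Because $1/4<r_t<M$, the derivative $\partial_zN$ is negative at $z=1$ and positive at $z=z_1$. So the minimum is interior in $z$. At that point $r_t=\bar r$ and $\partial_zr_t\le\bar r'$, whence
\[
\partial_t(N+j't)\ge j'-j>0 .
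\]
The minimum must therefore occur at $t=0$. Letting $j'\downarrow j$, we conclude that $N(t,z)\ge1/2-jt$.

The half-line $E_t=G_t([1,\infty))$ has $P_t(E_t)=Q(1)<1/6$ and $P_d(E_t)=N(t,1)$. For $t\le1/(12j)$ we get $P_d(E_t)\ge5/12$, and so $\TV(P_d,P_t)>1/4$. Hence $\mathcal T_f(M)\ge\widetilde H/312\ge cH_f(M)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:out}}\label{app:out}
Let $p_d$ be the density of $P_d$. Solve~\eqref{eq:genpde} with $V=-\log p_d$, with $\Theta(u)=\int_1^u\Phi'(1/v)\,dv$, and with $u_0=1/\rho_0$. The hypotheses of Appendix~\ref{app:exist} hold, and the solution takes values in $[3/16,3]$. The equation can be written as
\[
\partial_t(u_tp_d)=\partial_x\big(p_d\,\partial_x\Theta(u_t)\big)=-\partial_x\big(u_tp_d\,\partial_x[s(1/u_t)]\big).
\]
Let $Y_t$ be the flow of the field $\partial_x[s(1/u_t)]$, and set $G_t=Y_t\circ G_0$. By Liouville's formula, $P_t=u_tP_d$. Thus $G_t$ is an output flow, and it is regular by~\eqref{eq:growth}.

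Fix a smooth nondecreasing function $\xi_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and put $\xi(x)=\xi_0(x-R/2)$. For $R\ge2$, two integrations by parts give
\[
\Big|\frac d{dt}\int\xi\,dP_t\Big|=\Big|\int\Theta(u_t)\,(p_d\xi')'\,dx\Big|\le C R\,e^{-(R/2-1)^2/2},
\]
where $C$ depends only on $f$. The total change of $\int\xi\,dP_t$ up to time $e^{R^2/9}$ therefore tends to zero as $R\to\infty$. On the other hand,
\[
\int\xi\,d(P_d-P_0)\longrightarrow\frac23-\frac18>\frac12 .
\]
Since $0\le\xi\le1$, the proposition follows. \hfill$\square$

\end{document}
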